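\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of the Guo--Hu--Wang theorem on the binomial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\noindent{\bf Abstract:}\ For integers $n\geq 1$ and $0\leq k\leq n$, let $f_n(k)$ be the probability that a binomial random variable with parameters $n$ and $k/n$ differs from its mean by at most one standard deviation. Guo, Hu and Wang showed that, for fixed $n$, this probability is least at $k=1$ and $k=n-1$. Their proof combines the Berry--Esseen inequality, a case analysis and numerical tables. This note gives a short proof that needs only a telescoping sum and three terms of a binomial expansion. It shows that $f_n(k)>3/7\geq f_n(1)$ whenever $2\leq k\leq n-2$.

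\smallskip

\noindent{\bf Keywords:}\ Binomial distribution, concentration, de Moivre's identity

\section{Introduction and main result}

Write $B(n,p)$ for the number of successes in $n$ independent trials with success probability $p$. Chv\'{a}tal conjectured that, for fixed $n\geq 2$, the integer $k\in\{0,1,\ldots,n\}$ that minimizes $P(B(n,k/n)\leq k)$ is the one nearest to $2n/3$. Janson \cite{Ja21} confirmed this for large $n$, and Barabesi, Pratelli and Rigo \cite{BPR23} and Sun \cite{Su21} confirmed it in general. Tomaszewski's conjecture, proved by Keller and Klein \cite{KK22}, states that a finite weighted sum of independent fair signs lies within one standard deviation of its mean with probability at least $1/2$.

Guo, Hu and Wang \cite{GHW25} combined these two questions by asking which $k\in\{0,1,\ldots,n\}$ minimizes
$$
f_n(k):=P\left(|B(n,k/n)-k|\leq \sqrt{{\rm Var}(B(n,k/n))}\right).
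$$
Their answer is formula (\ref{main}) below. After a reduction to $k\leq n/2$, they treat $n\geq 40$, $k\geq 10$ by the Berry--Esseen inequality with Shevtsova's constant \cite{She11}. They treat $n\geq 40$, $2\leq k\leq 9$ in five separate cases, one of which includes a numerical check for $40\leq n\leq 99$. For $n<40$ they tabulate $f_n(k)$. We are not aware of another earlier proof.

In this note we prove their theorem by one elementary estimate that covers all $2\leq k\leq n-2$ at once. No normal approximation or numerical evaluation is needed.

\begin{thm}\label{main-thm}
For every integer $n\geq 1$,
\begin{align}\label{main}
\min_{k=0,1,\ldots,n} f_n(k)=f_n(1)=f_n(n-1)=
\begin{cases}
1,& \mbox{if } n=1,\\
\left(\frac{n-1}{n}\right)^{n-1},& \mbox{if } n\geq 2.
\end{cases}
\end{align}
Moreover, the minimum is attained only at $k=1$ and $k=n-1$, and $f_n(k)>3/7$ whenever $2\leq k\leq n-2$.
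\end{thm}

The idea is to compare the tails with the individual central probabilities, without computing either. If $\sigma$ is the standard deviation, then each tail beyond distance $\sigma$ from the mean has mass at most $\sigma$ times that of any central point on the same side. Summing over the central points gives the bound $3/7$.

The ingredients are classical. The telescoping identity (\ref{telescope}) underlies de Moivre's formula for the mean absolute deviation and Todhunter's extension of it; see Diaconis and Zabell \cite{DZ91}. Bounds for a binomial tail in terms of one point probability, of which Proposition \ref{pro-tail} is a variant, appear in \cite{DZ91}, in Bahadur \cite{Ba60} and in Feller \cite[Section VI.3]{Fe68}. Comparing a tail with a central block of terms goes back to Jacob Bernoulli's proof of the law of large numbers. Our contribution is the observation that these tools suffice for Theorem \ref{main-thm} for every $n$. The proof below does not rely on any of the cited results.

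\section{Proof}

Subsection 2.1 bounds the tails. Subsection 2.2 evaluates $f_n(k)$ for $k\in\{0,1,n-1,n\}$, and Subsection 2.3 treats all other $k$. Throughout, we write
$$
p=\frac{k}{n},\qquad X=B(n,p),\qquad b_i=P(X=i),\qquad \sigma=\sqrt{{\rm Var}(X)},
$$
so that $\sigma^2=(n-k)p=k(n-k)/n$. The random variable $n-X$ has the distribution of $B(n,(n-k)/n)$. It has the same variance as $X$, and its deviation from its mean is $k-X$. In particular $f_n(n-k)=f_n(k)$, as also noted in \cite{GHW25}.

\subsection{A bound for the tails}

\begin{pro}\label{pro-tail}
Let $1\leq k\leq n-1$, and let $j$ be an integer with $0\leq j\leq\sigma$. Then
$$
P(X>k+\sigma)\leq \sigma\, b_{k+j}\qquad\mbox{and}\qquad P(X<k-\sigma)\leq \sigma\, b_{k-j}.
$$
\end{pro}

\noindent{\bf Proof:} Put $d_i=(n-i)p\,b_i$ for $0\leq i\leq n$. For $1\leq i\leq n$, the identity $(n-i+1)\binom{n}{i-1}=i\binom{n}{i}$ gives $d_{i-1}=i(1-p)\,b_i$, and therefore
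\begin{align}\label{telescope}
(i-k)\,b_i=d_{i-1}-d_i.
\end{align}
Note that $k+j\leq n$, because $\sigma\leq\sqrt{n-k}\leq n-k$. Using $0\leq j\leq\sigma$, then (\ref{telescope}) and $d_n=0$, we obtain
$$
\sigma\,P(X>k+\sigma)\leq\sum_{k+j<i\leq n}(i-k)\,b_i=d_{k+j}\leq (n-k)p\,b_{k+j}=\sigma^2\,b_{k+j}.
$$
Division by $\sigma>0$ gives the first inequality. The second is the first applied to $n-X$. \hfill$\Box$

\subsection{The case of $k\in\{0,1,n-1,n\}$}

If $k=0$ or $k=n$, then $X$ is constant, so $f_n(0)=f_n(n)=1$. If $n\geq 2$ and $k=1$, then $\sigma<1$, so
\begin{align}\label{end}
f_n(n-1)=f_n(1)=P(X=1)=\left(\frac{n-1}{n}\right)^{n-1}<1.
\end{align}
For $n\leq 3$ there are no other values of $k$, and Theorem \ref{main-thm} follows.

\subsection{The case of $2\leq k\leq n-2$}

Here $n\geq 4$ and $\frac{1}{\sigma^2}=\frac1k+\frac1{n-k}\leq 1$, so $m:=\lfloor\sigma\rfloor\geq 1$. Adding the two inequalities of Proposition \ref{pro-tail} gives
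$$
1-f_n(k)\leq\sigma\,(b_{k-j}+b_{k+j}),\qquad j=0,1,\ldots,m.
$$
Sum these inequalities, taking the one for $j=0$ with weight $1/2$. The result is
$$
\left(m+\frac12\right)\bigl(1-f_n(k)\bigr)\leq\sigma\sum_{i=k-m}^{k+m}b_i=\sigma f_n(k).
$$
Since $\sigma<m+1$ and $m\geq 1$, it follows that
$$
f_n(k)\geq\frac{m+\frac12}{m+\frac12+\sigma}>\frac{2m+1}{4m+3}\geq\frac37.
$$

On the other hand, (\ref{end}) and the first three terms of the binomial expansion give, for $n\geq 4$,
$$
\frac{1}{f_n(1)}=\left(1+\frac1{n-1}\right)^{n-1}\geq 1+1+\frac{n-2}{2(n-1)}\geq\frac73.
$$
Hence $f_n(k)>3/7\geq f_n(1)$. Together with Subsection 2.2, this proves Theorem \ref{main-thm}. \hfill$\Box$

\begin{thebibliography}{9}

\bibitem{Ba60} R. R. Bahadur, Some approximations to the binomial distribution function, Ann. Math. Statist., 1960, 31: 43--54.

\bibitem{BPR23} L. Barabesi, L. Pratelli, P. Rigo, On the Chv\'{a}tal--Janson conjecture, Statist. Probab. Lett., 2023, 194: 109744.

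\bibitem{DZ91} P. Diaconis, S. Zabell, Closed form summation for classical distributions: variations on a theme of de Moivre, Statist. Sci., 1991, 6(3): 284--302.

\bibitem{Fe68} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. I, 3rd ed., Wiley, New York, 1968.

\bibitem{GHW25} Z.-Y. Guo, Z.-C. Hu, R.-Y. Wang, A note on the binomial distribution motivated by Chv\'{a}tal's theorem and Tomasewski's theorem, arXiv:2503.15899, 2025.

\bibitem{Ja21} S. Janson, On the probability that a binomial variable is at most its expectation, Statist. Probab. Lett., 2021, 171: 109020.

\bibitem{KK22} N. Keller, O. Klein, Proof of Tomaszewski's conjecture on randomly signed sums, Adv. Math., 2022, 407: 108558.

\bibitem{She11} I. Shevtsova, On the absolute constants in the Berry--Esseen type inequalities for identically distributed summands, arXiv:1111.6554, 2011.

\bibitem{Su21} P. Sun, Strictly unimodality of the probability that the binomial distribution is more than its expectation, Discrete Appl. Math., 2021, 301: 1--5.

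\end{thebibliography}

\end{document}
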